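# A Short Proof of Critical Pair Enumeration for Left-Connected String Diagram Rewriting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local confluence of a left-connected string diagram rewriting system, in a symmetric monoidal category without a Frobenius structure, can be checked on critical pairs. Matsui et al. enumerate these pairs by gluing two left-hand sides, first along hyperedges and then along inputs and outputs. We give a short, self-contained proof that their algorithm is correct and exhaustive, where its first step is understood to glue hyperedges of any number of labels at once. Both halves of the theorem come from one count of degrees. The proof needs no classification of glued nodes and no diagram chase.

## 1 Introduction

### 1.1 Confluence and Critical Pairs

A rewriting system is **locally confluent** if any two rewrites of one object can be continued to a common result. Rewrites that do not interfere can be performed one after the other, so only the interfering ones need attention. Their minimal instances are the **critical pairs**. A tool that checks local confluence must therefore be able to list critical pairs without missing any.

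### 1.2 Enumeration for String Diagrams

Bonchi et al. [1, 2, 3] represent string diagrams by hypergraphs, and rewrite them by double pushouts [4] with interfaces (DPOI rewriting). Without a Frobenius structure, the hypergraphs are monogamous and acyclic. For **left-connected** rules, every embedding of a left-hand side then gives a rewrite.

In this setting Matsui et al. [7] give an enumeration algorithm. It glues hyperedges of one left-hand side to hyperedges of another, glues some remaining inputs to outputs, and keeps the result if it is monogamous and acyclic. Their main theorem [7, Thm. 3.9] says that the results are exactly the critical pairs. Its proof, the only earlier one we know, is prepared by five propositions on gluing [7, Props. 3.2–3.6]. These include a four-way classification of glued nodes and a diagram chase characterising parallel pairs.

### 1.3 Contributions

We reprove this theorem from one observation. Suppose that a morphism is injective on hyperedges, its domain has no isolated nodes, and its codomain is monogamous. Then it can only merge nodes in pairs, an input with an output (Lem. 3.1).

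Applied to a left-hand side, this gives correctness, because such a merger would create a cycle. Applied to the result of the first gluing step, it gives exhaustiveness, because the merged pairs are the choice to be made in the second step. We never need to describe which nodes the first step identifies.

The paper offers the following, for left-connected systems.

- We prove correctness and exhaustiveness (Thm. 3.5) from this lemma and a criterion for criticality (Prop. 3.2), each established in a few lines. No result of [7] is used. Rem. 3.4 explains how we read the two gluing loops of [7].
- We justify that the generated matches are mono. The reason given in [7] does not suffice by itself (Ex. 3.7).

**Organisation.** Sec. 2 fixes the definitions and reproves the one background fact we need about derivations. Sec. 3 contains the algorithm, the new proof and two examples. Sec. 4 closes the paper.

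**Related work.** The algorithm, the theorem and the statement of Prop. 3.2 are due to Matsui et al. [7]. Prop. 2.5 is essentially due to Bonchi et al. [2, Thm. 38]. Playing strong connectivity against acyclicity is an argument we take from [2] and [7, Props. 3.4 and 4.2]. It is standard in graph transformation that two rewrites conflict when one deletes an item used by the other; see e.g. [6]. Matches that join an output to an input are familiar from rewriting modulo a trace [5]. Our contribution is the reduction of both halves of the theorem to Lem. 3.1.

## 2 Left-Connected Rewriting and Its Critical Pairs

We use the setting of [7, Sec. 2]. Composition $f;g$ is in diagrammatic order, and $\iota_1,\iota_2$ are coproduct injections.

### 2.1 Hypergraphs and Interfaces

**Definition 2.1** (Hypergraphs). A **hypergraph** $G$ over a signature $\Sigma$ has a finite set of nodes and a finite set $\mathit{HEdges}(G)$ of hyperedges. Each hyperedge has a label in $\Sigma$, a list of source nodes and a list of target nodes, whose lengths are fixed by the label. A **morphism** maps nodes to nodes and hyperedges to hyperedges, preserving these data.

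Finite colimits are computed separately on nodes and on hyperedges. A morphism is mono, epi or invertible exactly when both components are injective, surjective or bijective, respectively.

The **in-degree** of a node is the number of its occurrences in target lists, and its **out-degree** is the number of its occurrences in source lists. The **inputs** $in(G)$ are the nodes of in-degree $0$, and the **outputs** $out(G)$ are those of out-degree $0$. A node is **isolated** if it is both.

A **path** from $x$ to $y$ is a non-empty list of hyperedges in which $x$ is a source of the first, $y$ is a target of the last, and each one but the last has a target that is a source of the next. We write $x\prec y$ if such a path exists. The relation $\prec$ is transitive and is preserved by morphisms.

**Definition 2.2** (Monogamy and acyclicity). A hypergraph is **monogamous** if all in- and out-degrees are at most $1$, and **acyclic** if $x\prec x$ never holds. An **ma-hypergraph** has both properties. An **ma-cospan** $I\to G\leftarrow O$ consists of an ma-hypergraph $G$ and bijections from sets $I$ and $O$ onto $in(G)$ and $out(G)$.

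Sets are regarded as hypergraphs without hyperedges. An ma-cospan is determined by $G$ up to renaming its interface, so we always take the inclusions $in(G)\to G\leftarrow out(G)$ and leave them implicit.

### 2.2 Convex Derivations

**Definition 2.3** (Left-connected rules). A rule $L\leftarrow K\to R$, with $K=I+O$, is **left-connected** if $I\to L\leftarrow O$ and $I\to R\leftarrow O$ are ma-cospans and the following hold.

- **(L1)** $K\to L$ is mono. Equivalently, $L$ has no isolated nodes.
- **(L2)** $L$ is strongly connected: $a\prec b$ for all $a\in in(L)$ and $b\in out(L)$.

**Definition 2.4** (Derivations). Let $S$ be an ma-hypergraph. A mono $m\colon L\to S$ is a **convex match** if every path between nodes of $m(L)$ lies in $m(L)$. A **derivation** along a convex match consists of two pushout squares

$$
\begin{array}{ccccc}
L&\longleftarrow&K&\longrightarrow&R\\
{\scriptstyle m}\downarrow\ \ &&\downarrow&&\downarrow\\
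S&\longleftarrow&C&\longrightarrow&H
\end{array}
$$

in which the **context** $C$ is a boundary complement. This means that $K\to C$ is mono and that the interface of $S$ lifts to $C$, making $out(L)+in(S)\to C\leftarrow in(L)+out(S)$ an ma-cospan. The result $H$ inherits the interface of $S$ through $C$.

The next fact is background that the proof in [7] also relies on. We include its proof for completeness.

**Proposition 2.5.** *For a left-connected rule, every mono $m\colon L\to S$ into an ma-hypergraph determines a derivation, uniquely up to isomorphism. Its context is a sub-hypergraph of $S$ whose hyperedges are exactly those outside $m(L)$.*

*Proof.* Regard $K\subseteq L\subseteq S$. Suppose that a path between nodes of $L$ uses a hyperedge outside $L$. A maximal run of such hyperedges leads from a node $b$ of $L$ to a node $a$ of $L$. Monogamy of $S$ forces $b\in out(L)$ and $a\in in(L)$, and (L2) gives $b\prec a\prec b$. This is impossible, so $m$ is convex.

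A node of $L\setminus K$ has both degrees $1$ in $L$. It therefore meets no hyperedge outside $L$, and it is neither an input nor an output of $S$. Hence $C=S\setminus(L\setminus K)$ is a sub-hypergraph containing $K$ and the interface of $S$. On nodes and on hyperedges, a pushout along $K\subseteq L$ adjoins a disjoint copy of $L\setminus K$. So $C$ is a pushout complement, and the only one up to isomorphism.

As a sub-hypergraph of $S$, the context $C$ is monogamous and acyclic. A node of $C$ is an input of $C$ exactly when it is an input of $S$ or a target of a hyperedge of $L$. Thus $in(C)=in(S)\sqcup out(L)$, and dually $out(C)=out(S)\sqcup in(L)$. So $C$ is a boundary complement, and the second pushout determines $H$. ∎

### 2.3 Critical Pairs

**Definition 2.6** (Critical pairs). Take two derivations from an ma-hypergraph $S$ by left-connected rules, with matches $m_k\colon L_k\to S$ and contexts $C_k$ for $k=1,2$.

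1. They form a **pre-critical pair** if $[m_1,m_2]\colon L_1+L_2\to S$ is epi.
2. A pre-critical pair is **parallel** if $m_1$ factors through $C_2\to S$ and $m_2$ factors through $C_1\to S$. Otherwise it is **critical**.

By Prop. 2.5, a pre-critical pair amounts to an epi $[m_1,m_2]\colon L_1+L_2\twoheadrightarrow S$ onto an ma-hypergraph, with $m_1$ and $m_2$ mono. Two of these are **isomorphic** if an isomorphism of their codomains commutes with the maps from $L_1+L_2$. Such an isomorphism automatically preserves inputs and outputs.

## 3 A Short Proof of Correctness and Exhaustiveness

We begin with the count of degrees.

**Lemma 3.1.** *Let $f\colon G\to S$ be injective on hyperedges, where $G$ has no isolated nodes and $S$ is monogamous. Then every fibre of $f$ with more than one element consists of exactly two nodes, an input and an output of $G$.*

*Proof.* Let $x$ be a node of $S$. Since $f$ is injective on hyperedges, the in-degrees of the nodes in $f^{-1}(x)$ sum to at most the in-degree of $x$, hence to at most $1$. The same holds for out-degrees. Every node of the fibre contributes at least $1$ to one of these two sums. So there are at most two nodes, and if there are two, their degrees are $(0,1)$ and $(1,0)$. ∎

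The absence of isolated nodes also lets us test criticality on hyperedges alone.

**Proposition 3.2.** *A pre-critical pair is critical iff $m_1(L_1)$ and $m_2(L_2)$ share a hyperedge.*

*Proof.* By Prop. 2.5, $m_1$ factors through $C_2$ iff $m_1(L_1)\subseteq C_2$. A sub-hypergraph contains the sources and targets of its hyperedges. So by (L1) this inclusion holds iff every hyperedge of $m_1(L_1)$ lies in $C_2$, that is, outside $m_2(L_2)$. The last condition is symmetric in the two matches. ∎

We now recall the algorithm.

**Definition 3.3** (Matchings and gluings). For sets $A$ and $B$, let $\mathrm{Match}(A,B)$ consist of the subsets of $A\times B$ in which distinct pairs differ in both coordinates. These **matchings** are the independent edge sets of [7].

Let $P$ be a set of pairs in a hypergraph $G$, each made of two nodes or of two equally labelled hyperedges. The **gluing** $G\twoheadrightarrow G/P$ is the quotient by the equivalence relation generated by $P$ and by the pairs of corresponding sources and corresponding targets of paired hyperedges.

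In the language of [7], $G/P$ is the coequaliser of the two projections from the hypergraph induced by $P$. A morphism out of $G$ factors through $G/P$ iff it identifies the two members of each pair in $P$.

---

**Algorithm 1** (Critical pair enumeration [7, Algo. 3])

**Input:** a finite set of left-connected rules.

1. **for** each ordered pair of rules, possibly equal, with left-hand sides $L_1,L_2$ **do**
2. &emsp;**for** each non-empty $M\in\mathrm{Match}(\mathit{HEdges}(L_1),\mathit{HEdges}(L_2))$ that pairs only equally labelled hyperedges **do**
3. &emsp;&emsp;form $q\colon L_1+L_2\twoheadrightarrow T=(L_1+L_2)/M$, and put $q_k=\iota_k;q$
4. &emsp;&emsp;put $I_k=in(T)\cap q_k(in(L_k))$ and $O_k=out(T)\cap q_k(out(L_k))$ for $k=1,2$
5. &emsp;&emsp;**for** each $N\in\mathrm{Match}(I_1,O_2)\cup\mathrm{Match}(I_2,O_1)$ **do**
6. &emsp;&emsp;&emsp;form $p\colon T\twoheadrightarrow S=T/N$
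7. &emsp;&emsp;&emsp;**if** $S$ is an ma-hypergraph **then yield** $L_1+L_2\xrightarrow{\,q;p\,}S\leftarrow in(S)+out(S)$

---

**Remark 3.4** (The two loops). The notation of [7, Algo. 3] needs interpretation in two places.

The loop over $M$ is printed there with a union over labels. We read it as choosing one matching for each label and uniting the choices, in agreement with the product printed for the same step in [7, Algo. 4]. The theorem would be false if $M$ were confined to a single label. For distinct labels $\alpha,\beta,\gamma,\delta\colon 1\to1$, the overlap of $\alpha;\beta;\gamma$ and $\beta;\gamma;\delta$ in $\alpha;\beta;\gamma;\delta$ would then be missed.

The loop over $N$ is printed with a sum of two families, which we read as choosing from either family. One could instead unite a choice from each. Our proof covers this larger loop too, since the correctness argument works for any set $N$ of pairs of nodes.

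**Theorem 3.5** ([7, Thm. 3.9]). *For every finite set of left-connected rules, Algo. 1 has the following properties.*

- **Correctness.** *Everything it yields is a critical pair.*
- **Exhaustiveness.** *It yields every critical pair $L_1+L_2\twoheadrightarrow X\leftarrow in(X)+out(X)$, up to isomorphism.*

*Proof of correctness.* Let $[m_1,m_2]=q;p$ be yielded. It is epi, and $S$ is an ma-hypergraph by line 7. Since $M$ is a matching and $N$ contains only nodes, two distinct hyperedges are identified exactly when $M$ pairs them. So each $m_k$ is injective on hyperedges.

If $m_k$ identified two nodes, then by Lem. 3.1 they would be an input $a$ and an output $b$ of $L_k$. Then (L2) would give $m_k(a)\prec m_k(b)=m_k(a)$, contradicting acyclicity. So both matches are mono, and we have a pre-critical pair. It is critical by Prop. 3.2, because $M\neq\emptyset$.

*Proof of exhaustiveness.* Let $\epsilon=[m_1,m_2]\colon L_1+L_2\twoheadrightarrow X$ be a critical pair, and put

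$$M=\{(e_1,e_2)\in \mathit{HEdges}(L_1)\times \mathit{HEdges}(L_2)\mid m_1(e_1)=m_2(e_2)\}.$$

This set respects labels, is a matching because $m_1$ and $m_2$ are mono, and is non-empty by Prop. 3.2. So line 2 visits it. Factor $\epsilon$ as

$$L_1+L_2\xrightarrow{\ q\ }T\xrightarrow{\ r\ }X.$$

The map $r$ is surjective. It is injective on hyperedges, since $q$ and $\epsilon$ identify the same hyperedges. As a quotient of $L_1+L_2$, the hypergraph $T$ has no isolated nodes. By Lem. 3.1, the non-singleton fibres of $r$ are therefore exactly the pairs in

$$N=\{(a,b)\in in(T)\times out(T)\mid r(a)=r(b)\}.$$

Hence $N$ is a matching, and $r$ induces an isomorphism $T/N\cong X$ commuting with the maps from $L_1+L_2$. In particular, $T/N$ passes the test in line 7.

It remains to see that line 5 visits $N$. A preimage of an input is an input and $q$ is surjective, so $in(T)=I_1\cup I_2$. Likewise $out(T)=O_1\cup O_2$. For any $k,l\in\{1,2\}$, the set $N$ cannot contain both some $(a,b)\in I_k\times O_l$ and some $(a',b')\in I_l\times O_k$. Otherwise (L2), applied to $L_k$ and $L_l$, would give a cycle in $X$:

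$$r(a)\prec r(b')=r(a')\prec r(b)=r(a).$$

Taking $k=l$ and $(a,b)=(a',b')$ shows that $N$ misses $I_1\times O_1$ and $I_2\times O_2$. Taking $k\ne l$ shows that it also misses one of $I_1\times O_2$ and $I_2\times O_1$. So $N$ is contained in the other, as required. ∎

The following examples illustrate the two uses of Lem. 3.1. They use distinct labels $\alpha,\beta\colon1\to1$, $\nu\colon1\to2$ and $\mu\colon2\to1$.

**Example 3.6** (The fibres of $r$). Take $L_1=\nu;(\mathrm{id}\otimes\alpha)$ and $L_2=(\mathrm{id}\otimes\alpha);\mu$, overlapping in $X=\nu;(\mathrm{id}\otimes\alpha);\mu$. Here $M$ pairs the two copies of $\alpha$. In $T$, the first source $a$ of $\mu$ is still an input, and the first target $b$ of $\nu$ is still an output. The only non-singleton fibre of $r$ is $\{a,b\}$, so $N=\{(a,b)\}\subseteq I_2\times O_1$.

**Example 3.7** (Why the matches are mono). In [7], the matches are said to be mono because no two items of the same left-hand side are glued. However, a quotient also identifies nodes by transitivity. Take $L_1=\alpha;\beta$ and $L_2=\beta;\alpha$, and let $M$ pair both the $\alpha$'s and the $\beta$'s. Then $T$ is a cycle of length two, and $q_1$ identifies the input of $L_1$ with its output. Our proof shows that line 7 rejects every candidate with a non-injective match.

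Strong connectivity is needed for this. If we replace $L_2$ by $\alpha\otimes\beta$, which violates (L2), the same matching gives $T=\alpha;\beta$. With $N=\emptyset$ this passes line 7, although $q_2$ is not mono.

## 4 Conclusion and Future Work

For left-connected rules, the two choices made by the algorithm of Matsui et al. can be read off a critical pair. The first is the set of shared hyperedges, and the second is the set of non-singleton fibres that remain once those hyperedges are glued. One count of degrees describes these fibres, and together with acyclicity it also shows that the generated matches are mono.

Lem. 3.1 uses neither acyclicity nor strong connectivity. It may therefore help in enumerating overlaps for rules that are not left-connected [3], or for traced string diagrams [5]. We leave these questions open.
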